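# One Regression Suffices: Flow and Field Matching Can Learn Exact Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Flow Matching (CFM) and Interaction Field Matching (IFM) fix an elementary field for each data point, or pair of points, and average it over the data. The usual choices do not produce optimal transport, so existing methods re-pair the samples, retrain repeatedly, or constrain the model. **Which transports can averaging alone produce?** We answer this for finite-energy conditional flows and bounded data in every dimension $D\ge2$. A rule assigning a transport to each data distribution is realized by one data-independent conditional flow if and only if the rule is weakly continuous. In particular, a single regression target, used with independent Gaussian noise, makes the flow matching ODE return exactly the Brenier map for every target distribution in a given ball. Its second moment is within an absolute constant of that of the standard target. The same characterization holds for data-to-data transfer, where it covers optimal and entropic optimal plans. In contrast, no interaction field, even one with backward lines, realizes optimal transport along straight lines for all targets. The results concern existence and do not give an efficient algorithm.

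## 1 Introduction

Flow-based generative models are trained without simulation because their dynamics are averages. CFM [2–4] prescribes a density and a velocity for each conditioning sample, and least-squares regression returns the averaged velocity. Field-based models such as IFM [5] superpose elementary fields in an augmented space. Shlenskii et al. [1] proved that CFM coincides with forward-only IFM. They also showed that general IFM has orientation-reversing maps, which no locally uniform limit of flow maps can have.

These results compare the frameworks but do not identify what either can learn. The elementary object is chosen *before the data are seen*, so a model is a rule that assigns a transport to every data distribution. The most sought-after rule is optimal transport (OT). It solves a global nonlinear problem, whereas the superposed field is linear in the data. *Can one fixed conditional flow nevertheless produce OT for all data, and which other rules can it produce?*

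**We prove three results.**

- **Exact OT from one regression (§3.1, §3.2).** One conditional flow with Gaussian conditional densities yields the Brenier map for every target in the ball of radius $R$. Its energy is $O(D+R^2)$, the order of standard flow matching. Two-sided versions yield OT and entropic OT from unpaired samples.
- **A complete characterization (§3.1, §3.2).** Finite-energy conditional flows realize exactly the weakly continuous rules.
- **A limit for all interaction fields (§4).** Optimal endpoints cannot always be joined by straight field lines.

Thus the failure of flow matching to produce OT is a property of the customary regression targets. Independent sampling, Gaussian noising and superposition do not force it.

## 2 Preliminaries: what does a conditional flow determine?

We first fix the class of models (§2.1) and then review the known routes to OT (§2.2).

### 2.1 Conditional flows and their fields

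The source is at time $t=1$ and the target at $t=0$. Fix $R\ge1$, and let $B_R\subset\mathbb R^D$ be the closed ball of radius $R$. The conditioning variable $z$ ranges over a compact set $K$.

- In the *one-sided* case, $z=x_0\in K=B_R$, and we set $J=(0,1]$.
- In the *two-sided* case, $z=(x_0,x_1)\in K=B_R\times B_R$, and we set $J=(0,1)$.

The *data law* $\theta\in\mathcal P(K)$ is the law of $z$ during training. Unpaired training corresponds to $\theta=\pi_0\otimes\pi_1$. Spaces of measures carry the weak topology.

**Definition (Regular conditional flow).** A family of probability densities $p_t^z>0$ and velocities $v_t^z$, $t\in J$, is a *regular conditional flow* if:

1. Both are smooth in $(t,x)$, with all $(t,x)$-derivatives jointly continuous in $(z,t,x)$, and $|v_t^z(x)|\le C_t(1+|x|)$ with $C_t$ locally bounded on $J$.
2. They satisfy $\partial_tp_t^z+\nabla\cdot(p_t^zv_t^z)=0$ and $p_t^z\to\delta_{x_0}$ as $t\to0$. At the source, $p_1^z=\mathcal N(0,I)$ in the one-sided case and $p_t^z\to\delta_{x_1}$ in the two-sided case.
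3. The *energy* $\mathcal E=\sup_z\int_0^1\!\int|v_t^z|^2p_t^z\,dx\,dt$ is finite.

By [1, Theorem 3.1], $(v_t^zp_t^z,\,p_t^z)$ is then a forward-only interaction field. Every construction below is therefore also an IFM model.

**Training and generative dynamics.** The global density and velocity are

$$p_t^\theta=\int p_t^z\,d\theta(z),\qquad v_t^\theta=\frac1{p_t^\theta}\int v_t^zp_t^z\,d\theta(z).\tag{1}$$

The field $v^\theta$ is the unconstrained minimizer of the CFM loss $\mathbb E|f(t,x)-v_t^z(x)|^2$, where $t$ is uniform, $z\sim\theta$ and $x\sim p_t^z$. The energy bounds the second moment of the regression target. Samples follow $\dot X_t=v_t^\theta(X_t)$ with $X_t\sim p_t^\theta$.

**Lemma 2.1 (Endpoints).** *For a regular conditional flow, the limits $X_0$ and $X_1$ exist almost surely, and $\mathbb E|X_t-X_s|^2\le\mathcal E|t-s|$ on $[0,1]$. The finite-dimensional laws of $(X_t)_{t\in[0,1]}$ are continuous in $\theta$.*

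We use two *base flows*. Both have the form

$$q_t^z=\mathcal N(m_t(z),\sigma_t^2I),\qquad \bar v_t^z(x)=\dot m_t(z)+\frac{\dot\sigma_t}{\sigma_t}\,(x-m_t(z)).$$

**Instantiation I (Flow Matching).** In the one-sided case, $m_t=(1-t)x_0$ and $\sigma_t=t$. The energy is $D+R^2$.

**Instantiation II (Canonical IFM field).** In the two-sided case, $m_t=(1-t)x_0+tx_1$ and $\sigma_t=\sin\pi t$. This is the field of [5] in the flow form found in [1].

**Definition (Gaussian type).** A regular conditional flow has *Gaussian type* if, for some nondecreasing time change $\varphi$ of $[0,1]$,

$$p_t^z=q^z_{\varphi(t)},\qquad v_t^z=\varphi'(t)\,\bar v^z_{\varphi(t)}+w_t^z,\qquad\nabla\cdot(p_t^zw_t^z)=0.$$

Such a flow noises the data in the usual way. Only the noise schedule and a divergence-free part of the flux are changed. For diffusion models, this gauge freedom is studied in [15].

### 2.2 Known routes to optimal transport

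Khrulkov et al. [6] conjectured that the diffusion ODE gives the OT map. This is false in general [7, 8]. Existing remedies depart from a single unconstrained regression on independent samples:

- Minibatch methods [4, 9] solve assignment problems on the data and approach OT as the batch grows.
- Reflow methods retrain repeatedly. They reach OT under a gradient constraint and additional assumptions [10–12].
- Optimal Flow Matching [13] restricts the regression to fields generated by convex potentials.

Tsimpos et al. [14] keep independent endpoints and ask for straight trajectories. They construct them for Gaussian pairs and prove obstructions for separated modes. In control theory, one control can steer a family of systems [16], or finitely many measures [17], approximately. We need exact endpoints for an infinite-dimensional family, with a flux linear in the data and bounded energy.

> **Summary.** Three questions remain. **(1)** Can a data-independent conditional flow give OT? (§3.1) **(2)** Which other rules can it give? (§3.1, §3.2) **(3)** Can the trajectories be optimal as well? (§4)

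## 3 Realizable rules ≡ continuous rules

Throughout, $D\ge2$ and $\Theta\subset\mathcal P(K)$ is compact. The choice $\Theta=\mathcal P(K)$ is allowed. The condition on $D$ is necessary because flows on the line preserve order. Proofs are in Appendix B.

### 3.1 From noise to data

**Theorem 3.1 (One-sided characterization).** *For each $\theta\in\Theta$, let $G^\theta$ be a Borel map pushing $\mathcal N(0,I)$ to $\theta$. The following are equivalent.*

1. *The map $\theta\mapsto(\mathrm{id},G^\theta)_\#\mathcal N(0,I)$ is continuous.*
2. *There is a regular one-sided conditional flow such that, for every $\theta\in\Theta$, $X_0=G^\theta(X_1)$ almost surely.*
3. *There is such a flow of Gaussian type with $\mathcal E\le C(D+R^2)$, where $C$ is an absolute constant.*

**Corollary 3.2 (Exact OT).** *There is a conditional flow of Gaussian type, depending only on $D$ and $R$, with the following property. For every $\pi_0\in\mathcal P(B_R)$, the CFM ODE started at $X_1\sim\mathcal N(0,I)$ converges almost surely to $\nabla\psi(X_1)$, where $\nabla\psi$ is the Brenier map from $\mathcal N(0,I)$ to $\pi_0$. Moreover,*

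$$\mathbb E|X_t-\nabla\psi(X_1)|^2\le C(D+R^2)\,t.$$

The target may be discrete, singular or disconnected. For an empirical measure, (1) is a finite weighted average, and its flow solves the semi-discrete OT problem exactly.

*Remark.* Theorem 3.1 also realizes the Brenier map precomposed with a reflection. This is consistent with the orientation obstruction of [1], which concerns locally uniform limits. Our trajectories converge almost surely.

### 3.2 From data to data

**Theorem 3.3 (Two-sided characterization).** *For each $\theta\in\Theta$, let $\Gamma(\theta)$ be a coupling of the two marginals of $\theta$. The following are equivalent.*

1. *The rule $\Gamma$ is continuous.*
2. *There is a regular two-sided conditional flow such that $\operatorname{law}(X_0,X_1)=\Gamma(\theta)$ for every $\theta\in\Theta$.*
3. *There is such a flow of Gaussian type with $\mathcal E\le C(D,R)$.*

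**Corollary 3.4 (OT from unpaired samples).** *Fix $M,\lambda>0$ and train on $\pi_0\otimes\pi_1$, where $\pi_0,\pi_1\in\mathcal P(B_R)$.*

1. *One conditional flow yields the quadratic OT plan for all $\pi_0$ and all $\pi_1$ with density at most $M$.*
2. *One conditional flow yields the entropic OT plan with regularization $\lambda$ for all $\pi_0$ and $\pi_1$.*

Some restriction is needed in item 1. If $\pi_1$ is uniform on $\{\pm e_1\}$ and $\pi_0$ is uniform on $\{\pm(\cos\alpha\,e_1+\sin\alpha\,e_2)\}$, the optimal plan jumps at $\alpha=\pi/2$.

### 3.3 The construction

**Intuition.** We pause the base flow at a sequence of noise levels and rearrange the particles while their density stays fixed. The fine digits of a particle's position serve as a memory register. Small vortices rewrite this register at negligible cost, and their commutators depend nonlinearly on $\theta$. Thin lanes then move each particle according to its register. Only the lanes consume energy, and their cost does not grow with the required accuracy.

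Fix a level $t$ with $\sigma=\sigma_t>0$. Write $\rho^z=q_t^z$ and $\rho^\theta=\int\rho^z\,d\theta$.

**Definition (Stirring).** A *stirring* is a family $w_s^z(x)$, $s\in[0,1]$, with the smoothness and growth required in §2.1, which vanishes for $s$ near $0$ and $1$ and satisfies $\nabla\cdot(\rho^zw_s^z)=0$. Its *cost* is

$$\sup_z\Big(\int_0^1\!\!\int|w_s^z|^2\rho^z\,dx\,ds\Big)^{1/2}.$$

Averaging as in (1) gives a velocity whose time-one map $S^\theta$ preserves $\rho^\theta$.

We design stirrings in an idealized model. Let $\mathbb T=\mathbb R/\mathbb Z$, identified with $[-\frac12,\frac12)$. The *register* is $Y=[0,1]\times\mathbb T$, with coordinates $(a,u)$. The state space $\Omega=\mathbb R^D\times Y$ carries the measure $\mu^\theta=\rho^\theta\otimes\mathrm{Leb}$. Fix $\Psi\in C^\infty(\mathbb T)$ that vanishes near $\pm\frac12$ and equals $u$ for $|u|\le\frac14$. Put $C_0=2\|\Psi'\|_{L^2}$.

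**Definition (Switch and shuttle).** A *switch* is an automorphism of $\Omega$ of the form $(x,y)\mapsto(x,V_xy)$, independent of $\theta$. For $\xi\in L^2([0,1];\mathbb R^D)$, the *$\xi$-shuttle* is the flow

$$\dot x=\xi(a)\Psi'(u),\qquad\dot u=-\Psi(u)\,\xi(a)\cdot\nabla\log\rho^\theta(x),\qquad\dot a=0.\tag{2}$$

Both preserve $\mu^\theta$. The shuttle conserves the height $\rho^\theta(x)\Psi(u)$, as in slice sampling [20].

**Definition (Schedule and program).** A *schedule* is a finite list $\xi_1,\dots,\xi_n$, with *budget* $C_0\sum_j\|\xi_j\|_{L^2}$. A *program* $P$ on this schedule runs the shuttles in order, each for unit time, interrupted by finitely many switches. We write $P^\theta$ for the resulting map, and $\gamma_P^\theta$ for the joint law of the initial and final positions.

Let $\mathcal C$ be the compact set of pairs $(\theta,\gamma)$ with $\theta\in\Theta$ and $\gamma$ a coupling of $\rho^\theta$ with itself.

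**Proposition 3.5 (One stirring for all data).** *Let $F:\mathcal C\to\mathbb R$ be continuous, and convex in $\gamma$. Fix a schedule of budget $\kappa$. Suppose that for every $\theta$ some program $P$ on it has $F(\theta,\gamma_P^\theta)<0$. Then for every $\kappa'>\kappa$ there is a stirring of cost at most $\kappa'$ with*

$$F\big(\theta,(\mathrm{id},S^\theta)_\#\rho^\theta\big)<0\quad\text{for all }\theta\in\Theta.$$

Let $\Phi^\theta$ be the map of the global base flow from level $t$ to level $0$. A schedule *reaches* $(\theta,\gamma)$ if $\gamma$ is a weak limit of couplings $\gamma_P^\theta$ of programs on it. Write $\langle y\rangle=\min(1,|y|)$.

**Proposition 3.6 (Routing).**

1. *At each level, some schedule depending only on $D,R,\sigma$ reaches all of $\mathcal C$. At level $1$ of Instantiation I, a budget of $16\pi C_0\sqrt D$ suffices.*
2. *For every $\kappa>0$ and every sufficiently small $t>0$, there are $\eta>0$ and a schedule of budget at most $\kappa$ that reaches every $(\theta,\gamma)\in\mathcal C$ with*

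$$\int\langle\Phi^\theta(x)-\Phi^\theta(x')\rangle\,d\gamma(x,x')\le\eta.$$

Item 1 gives a first approximation to the rule. Item 2 makes a small error arbitrarily smaller at small cost. Infinitely many corrections therefore give an exact result with finite energy.

## 4 Beyond endpoints: straight field lines

Linearity in the data does constrain the trajectories, with or without backward lines.

Let $\mathbf E^{x_0}$ be any family of locally integrable fields on $\mathbb R^{D+1}$, and let $\mathbf E^{\pi}=\int\mathbf E^{x_0}d\pi(x_0)$. We say that $\mathbf E^\pi$ *realizes straight OT* if there is a random curve $\ell$ of finite expected length such that:

- $\int f\cdot\mathbf E^\pi=\mathbb E\int_\ell f\cdot d\tilde x$ for all continuous compactly supported fields $f$, so that $\ell$ represents the field lines;
- the projection of $\ell$ to the data space stays on a straight line;
- its initial and final points project to the optimal coupling of $\pi$ and $\mathcal N(0,I)$.

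**Proposition 4.1 (No universal straight OT).** *For $D\ge2$, no family $\mathbf E^{x_0}$ realizes straight OT for all three targets $\delta_{e_1}$, $\delta_{-e_1}$ and $\frac12(\delta_{e_1}+\delta_{-e_1})$.*

The obstructions of [14] allow data-dependent interpolants and concern motion at constant speed. Here the field is data-independent, while the speed and the motion in the extra coordinate are arbitrary. The proof is in Appendix C.

## 5 Takeaways

> **Takeaway 1 (Expressiveness).** For bounded data in dimension at least two, finite-energy CFM realizes exactly the continuous rules.

An advantage of a more general field model must therefore come from efficiency, from finer regularity of its maps, or from discontinuous dependence on the data.

> **Takeaway 2 (The noising process does not determine the coupling).** Gaussian conditional densities already give every realizable rule.

In particular, one can obtain OT by changing the regression target and the noise schedule while keeping independent samples.

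> **Takeaway 3 (Endpoints and paths differ).** Superposition permits optimal endpoints for all data, but it does not permit optimal paths for all data.

**Conclusion.** One simulation-free regression can define exact optimal transport for all targets in a ball. The result concerns the exact minimizer of the loss. Our regression target oscillates rapidly and encodes, at each stage, a finite table of approximate solutions covering $\Theta$. We bound its energy but not its frequencies, its evaluation time, or the size of a network that fits it. Efficient constructions and unbounded targets remain open.

## A Additional material for Section 2

### A.1 Conventions

Isomorphisms and automorphisms are measure-preserving bijections modulo null sets. Automorphisms form a separable topological group under convergence in probability. By Lusin's theorem, this convergence does not depend on the Polish topology chosen on the space. We also use two standard facts.

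**(G) Graphs.** If $(A_n,B_n)\Rightarrow(A,f(A))$ with $f$ Borel, and $(A_n,C_n)\Rightarrow(A,C)$, then $(A_n,B_n,C_n)\Rightarrow(A,f(A),C)$. Indeed, the triples are tight, and these two marginals identify every limit.

**(R) Rokhlin's theorem [26].** Suppose two standard finite measure spaces have maps to a common standard Borel space, with equal image measures and nonatomic conditional measures. Then there is an isomorphism between them that commutes with these maps.

### A.2 Proof of Lemma 2.1

The field $v^\theta$ is smooth and has linear growth. Its flow therefore exists on $J$ and transports $p^\theta$ [25, §8.1]. Jensen's inequality gives $\mathbb E\int_0^1|\dot X_t|^2dt\le\mathcal E$, which yields the limits and the increment bound.

For $t\in J$, the density $p_t^\theta$ is continuous in $\theta$ in $L^1$, and the flow maps are jointly continuous in $(\theta,x)$. This gives continuity of the laws at times in $J$. The increment bound is uniform in $\theta$, so continuity extends to the endpoints. ∎

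## B Additional material for Section 3

In B.1 and B.2 the level is fixed. The densities $\rho^\theta$ are Gaussian mixtures with means in $B_R$. They have a common integrable majorant $\bar\rho$ and satisfy $|\nabla\log\rho^\theta|\le(|x|+R)/\sigma^2$.

Costs of stirrings are subadditive under concatenation: give each stirring time proportional to its cost. Vanishing near $s=0,1$ can be arranged by a time change that multiplies the cost by a factor arbitrarily close to $1$.

### B.1 Proof of Proposition 3.5

A *move* is a family $M=(M^\theta)_{\theta\in\Theta}$ of automorphisms of $(\mathbb R^D\times\mathbb T,\rho^\theta\otimes\mathrm{Leb})$. Define the *phases* $u_i=x^{(i)}/h\bmod1$, $i=1,2$, and the read-out $\Pi_h(x)=(x,u_1)$.

The *price* of $M$ is the infimum of $\limsup_{h\to0}\operatorname{cost}(S_h)$ over families of stirrings satisfying

$$\operatorname{law}(\Pi_hX,\Pi_hS_h^\theta X)\longrightarrow\operatorname{law}(\omega,M^\theta\omega)\quad\text{uniformly in }\theta\text{ as }h\to0.\tag{3}$$

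Here $X\sim\rho^\theta$, $\omega\sim\rho^\theta\otimes\mathrm{Leb}$, and we use the bounded Lipschitz metric. A move of price zero is *free*.

By the Riemann–Lebesgue lemma, $\Pi_hX\Rightarrow\omega$ uniformly in $\theta$. Hence (3) holds if $M$ is jointly continuous and the distance between $\Pi_hS_h^\theta(x)$ and $M^\theta\Pi_h(x)$ tends to zero locally uniformly in $(\theta,x)$.

**Lemma B.1 (Prices).**

1. *If $M$ has finite price, then $\operatorname{law}(\omega,M^\theta\omega)$ is continuous in $\theta$.*
2. *Prices are subadditive under composition.*
3. *If $M_k\to M$ in probability, uniformly in $\theta$, then $\operatorname{price}M\le\liminf_k\operatorname{price}M_k$.*

*Proof.* The left side of (3) is continuous in $\theta$ for fixed $h$, which gives item 1.

By compactness, (3) is equivalent to convergence along all sequences $(h_n,\theta_n)\to(0,\theta)$. Since $S_h^\theta X$ again has law $\rho^\theta$, fact (G) shows that concatenating the stirrings for two moves, with the same $h$, gives (3) for their composition. This proves item 2.

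For item 3, use at scale $h$ the stirring for $M_{k(h)}$, where $k(h)\to\infty$ slowly along a subsequence attaining the lower limit. ∎

The definition and proof also apply when a read-out records $u_2$ or both phases. Input and output read-outs may differ, provided they match in each composition.

For a switch $V$ and $\beta\in C(\Theta;[0,1])$, add a register coordinate $b\in[0,1]$. Let $V^{[\beta]}$ act as $V$ where $b<\beta(\theta)$ and as the identity elsewhere.

**Lemma B.2 (Switches are free).** *Every fixed automorphism of the register is free. Prices are therefore defined for any standard nonatomic register, independently of its identification with $\mathbb T$. Every move $V^{[\beta]}$ is free.*

*Proof.* We record both phases $u=(u_1,u_2)$. If $M\times\mathrm{id}$ is free for this read-out, then $M$ is free for $\Pi_h$.

*(i) Small vortices.* Let $H_s(u)$ be smooth on $[0,1]\times\mathbb T^2$, and let $\nabla^\perp=(\partial_2,-\partial_1,0,\dots,0)$. Take $\chi\in C_c^\infty(\mathbb R^D)$ and $f\in C(K)$. Let $A(z,x)$ be either $\chi(x)\rho^z(x)$ or $\chi(x)f(z)$, and set

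$$\rho^zw_s^z=h^2\,\nabla^\perp\big[A(z,x)\,H_s(x^{(1)}/h,x^{(2)}/h)\big].$$

This flux is divergence-free and has cost $O(h)$. Under the averaged velocity, $x$ moves by $O(h)$, while

$$\dot u=g(\theta,x)\nabla^\perp H_s(u)+O(h),\qquad g=\chi(x)\quad\text{or}\quad g=\frac{\chi(x)\int f\,d\theta}{\rho^\theta(x)}.\tag{4}$$

Thus the flow of $g\nabla^\perp H_s$, with $x$ fixed, is free.

*(ii) Fixed automorphisms.* Take $g=\chi$ equal to $1$ on larger and larger balls. By Lemma B.1, the flow of $\nabla^\perp H_s$ is free. Time-one maps of smooth, compactly supported, divergence-free fields on the square are dense in measure among its Lebesgue-preserving maps [19]; see also [18]. Hence every fixed automorphism of $\mathbb T^2$ is free.

*(iii) Nonlinear dependence on the data.* We use the Lie bracket argument of ensemble control [16]. Let $\mathcal H$ be the real trigonometric polynomials on $\mathbb T^2$ with mean zero. Let $\mathcal L$ consist of the finite sums $\sum_kg_k(\theta,x)H_k(u)$, with $g_k\in C_0(\Theta\times\mathbb R^D)$ and $H_k\in\mathcal H$, whose Hamiltonian flows in $u$ are free for all times.

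The Trotter sum and commutator formulas converge uniformly in $(\theta,x,u)$, since the coefficients are bounded. By Lemma B.1, $\mathcal L$ is a Lie algebra under the Poisson bracket in $u$.

Every element of $\mathcal H$ is a sum of brackets of elements of $\mathcal H$. Indeed, if $l$ is not parallel to $k\neq0$, then $e^{2\pi ik\cdot u}$ is a nonzero multiple of $\{e^{2\pi i(k-l)\cdot u},e^{2\pi il\cdot u}\}$. Since $\{gH,g'H'\}=gg'\{H,H'\}$, the set

$$\{g:\ gH\in\mathcal L\text{ for all }H\in\mathcal H\}$$

is an algebra. It is uniformly closed by Lemma B.1. It contains the functions in (4), which separate points of $\Theta\times\mathbb R^D$ and have no common zero. By Stone–Weierstrass, it equals $C_0(\Theta\times\mathbb R^D)$.

*(iv) Shears.* Taking Hamiltonians that depend only on $u_2$ shows that the shear

$$u_1\mapsto u_1+\phi^\theta(x,u_2)\tag{5}$$

is free when $\phi^\theta=\sum_kg_k(\theta,x)\phi_k(u_2)$ with mean-zero trigonometric polynomials $\phi_k$. Such polynomials are dense in measure among all measurable functions, since the mean can be corrected on a small set. A partition of unity on $\Theta$ and Lemma B.1 now show that (5) is free whenever $\theta\mapsto\phi^\theta\in L^1(\bar\rho\,dx\,du_2)$ is continuous.

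*(v) Switches.* Suppose first that $V$ applies a fixed involution of $Y$ when $x$ lies in a Borel set $Q$, and otherwise does nothing. The product of this involution with $\mathrm{id}_{\mathbb T}$ is isomorphic to

$$(u,y')\mapsto\big(u+\tfrac12\mathbf 1_{Q'}(y'),\,y'\big)$$

on some space $\mathbb T\times Y'$. To see this, write the moved set as two copies of a fundamental domain, and identify $\{0,1\}\times\mathbb T$ with $\mathbb T$ so that the flip becomes the half-turn.

Encode $(b,y')$ by $u_2$. Then $V^{[\beta]}\times\mathrm{id}$ is conjugate, by a fixed automorphism, to (5) with

$$\phi^\theta=\tfrac12\,\mathbf 1_Q(x)\,\mathbf 1_{Q'}(y')\,\mathbf 1_{\{b<\beta(\theta)\}}.$$

It is therefore free.

Permutations of finitely many equal pieces are dense among automorphisms of $Y$, and each is a product of involutions. Approximating $x\mapsto V_x$ by simple functions expresses any switch as a limit of products of those just treated. Since $\rho^\theta\le\bar\rho$, the convergence is uniform in $\theta$. Lemma B.1 finishes the proof. ∎

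**Lemma B.3 (Price of a shuttle).** *The time-$s$ map of the $\xi$-shuttle has price at most $C_0|s|\,\|\xi\|_{L^2}$.*

*Proof.* By rescaling $\xi$, assume $s=1$.

*(i) Lanes.* For a smooth function $A:\mathbb T\to e_1^\perp$, evaluated at $y=x^{(1)}/h$, set

$$w^z=A'(y)+h\big[A(y)\,\partial_1\log\rho^z-(A(y)\cdot\nabla\log\rho^z)\,e_1\big].$$

Then $\rho^zw^z=h\,\partial_1(\rho^zA)-h\,e_1\nabla\cdot(\rho^zA)$ is divergence-free. Its cost tends to $\|A'\|_{L^2}$. Averaging replaces $\rho^z$ by $\rho^\theta$, so

$$\dot x=A'(y)+O\big(h(1+|x|)\big),\qquad\dot y=-A(y)\cdot\nabla\log\rho^\theta(x).$$

The limiting move thus has price at most $\|A'\|_{L^2}$. The same holds for $A$ parallel to $e_1$: use the phase $u_2$, and exchange the two phases before and after. These exchanges are free by step (ii) of Lemma B.2.

*(ii) Variable speeds.* Let $\xi$ be continuous, with values in $e_1^\perp$ or in $\mathbb Re_1$. On $[k/n,(k+1)/n)$, put

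$$A(y)=n^{-1}\xi(k/n)\Psi(u),\qquad u=ny-k-\tfrac12.$$

The limiting dynamics conserve $k$ and coincide with (2) for $a=k/n$. Identify $Y$ with $\mathbb T$ by mapping each square of side $1/n$ onto the corresponding interval of length $1/n^2$. This changes $(a,u)$ by $O(1/n)$, so the resulting moves converge locally uniformly to the shuttle. Its price is therefore at most $\|\Psi'\|_{L^2}\|\xi\|_{L^2}$. Approximation in $L^2$ removes the continuity assumption.

*(iii) General directions.* Split $\xi$ into its components parallel and orthogonal to $e_1$, and apply Trotter's formula. It converges locally uniformly in $(\theta,x,\xi(a),u)$, hence in probability uniformly in $\theta$. Lemma B.1 gives the bound. ∎

*Proof of Proposition 3.5.* Work on the register $[0,1]\times Y$, with shuttles ignoring the coordinate $b$. Every program has finite price, so $\theta\mapsto\gamma_P^\theta$ is continuous.

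The open sets $\{\theta:F(\theta,\gamma_P^\theta)<0\}$ cover $\Theta$. Choose a finite subcover, given by $P_1,\dots,P_m$, and a subordinate partition of unity $\psi_1,\dots,\psi_m$. Put $\beta_j=\psi_1+\dots+\psi_j$ and $\beta_0=0$.

Run the common schedule once. Whenever $P_j$ calls for a switch $V$, apply $V^{[\beta_j]}(V^{-1})^{[\beta_{j-1}]}$. The resulting move executes $P_j$ on $\{\beta_{j-1}(\theta)\le b<\beta_j(\theta)\}$. Its price is at most $\kappa$, and its coupling of positions is

$$\gamma^\theta=\sum_j\psi_j(\theta)\,\gamma_{P_j}^\theta.$$

Convexity and compactness give $\max_\theta F(\theta,\gamma^\theta)<0$. Since $F$ is uniformly continuous on $\mathcal C$, a stirring from (3) with small $h$ has the required properties. ∎

### B.2 Proof of Proposition 3.6

Fix $\theta$ and drop it from the notation. Programs may depend on $\theta$, but all schedules below are independent of it.

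Identify $Y$ with $[0,1]\times[0,1]^{\mathbb N}$, and call the coordinates of the second factor *coins*. An *exchange* is a measure-preserving involution $\iota$ of $\mathbb R^D\times[0,1]$, extended by the identity on the coins. The *partners* $\omega$ and $\iota\omega$ thus share their coins. All auxiliary random variables below are made from fresh coins, and only finitely many coins are used at a time.

A schedule *serves* an automorphism of $(\Omega,\mu)$ if that automorphism is a limit in probability of programs on it. Concatenated schedules serve products.

We execute an exchange by bringing partners to a common random point, switching them there, and undoing the motion. This is a form of Valiant's routing [21]. A *$\nu$-shuttle* means a $\xi$-shuttle for a fixed $\xi$ with law $\nu$.

**Lemma B.4 (Meeting).** *Let $\iota$ be an exchange and $E$ an invariant set. Let $X_0,\dots,X_n:E\to\mathbb R^D$ satisfy $X_0=x$ and $X_n\circ\iota=X_n$. Let $N\in\mathbb N$, $\Delta_k>0$, and let $\nu_k$ be probability laws with finite second moments. Suppose that the image of $\mu|_E$ under $\big(X_{k-1},(X_k-X_{k-1})/\Delta_k\big)$ is at most*

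$$\frac N2\Big(\min_{[x,\,x+\Delta_k\zeta]}\rho\Big)\,dx\,\nu_k(d\zeta),\qquad k=1,\dots,n.\tag{6}$$

*Then the map equal to $\iota$ on $E$ and to the identity elsewhere is a product of $N$ maps $W^{-1}VW$. Here $V$ is a switch, and $W$ runs the $\nu_k$-shuttles for times $\Delta_k$, each preceded by a switch.*

*Proof.* Split $E$ into $N$ equal parts using a fresh coin. This reduces the claim to $N=1$.

Suppose the moves built so far place each $\omega\in E$ at position $X_{k-1}(\omega)$. Let $\xi$ have law $\nu_k$, and consider

$$\Sigma=\Big\{(x,a,u):\ |u|\rho(x)\le\tfrac14\min_{[x,\,x+\Delta_k\xi(a)]}\rho\Big\}.$$

While $|u|\le\frac14$, the shuttle has $\dot x=\xi(a)$ and conserves $u\rho(x)$. It therefore translates each point of $\Sigma$ by exactly $\Delta_k\xi(a)$.

The image of $\mu|_\Sigma$ under $(x,\xi(a))$ is the measure (6) with $N=1$. Shrink the $u$-intervals until this image equals that of $\mu|_E$ in the statement. The coordinate $u$ and an unused coin make the respective conditional measures nonatomic. By (R), we can map $E$ isomorphically onto the shrunken set so that

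$$x=X_{k-1},\qquad\xi(a)=(X_k-X_{k-1})/\Delta_k.$$

Applied to the current image of $E$, this reassignment preserves position. Applying (R) to the complements extends it to a switch. The shuttle now carries $E$ to positions $X_k$.

After $n$ steps we obtain $W$. Partners have the same final position, so conjugating the desired involution by $W$ gives an automorphism that preserves $x$. This is the switch $V$. ∎

The inverse of the $\xi$-shuttle is the $(-\xi)$-shuttle, so these products are programs. If all $\nu_k$ equal $\nu$ and $\sum_k\Delta_k=1$, the schedule depends only on $N$ and $\nu$. Its budget is $2NC_0(\int|\zeta|^2d\nu)^{1/2}$.

**Lemma B.5 (Pure noise).** *If $\rho=\mathcal N(0,I)$, one schedule of budget $8\pi C_0\sqrt D$ serves every exchange.*

*Proof.* Let $\epsilon\sim\mathcal N(0,I)$ be shared by partners. Put

$$X_k=x\cos\frac{k\pi}{2n}+\epsilon\sin\frac{k\pi}{2n},\qquad\Delta_k=\frac1n.$$

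Then $X_n=\epsilon$ and $X_{k-1}\sim\rho$. Given $X_{k-1}=y$, the velocity $n(X_k-X_{k-1})$ has law

$$\mathcal N\big(n(\cos\tfrac{\pi}{2n}-1)y,\ n^2\sin^2\tfrac{\pi}{2n}\,I\big).$$

Its density converges locally uniformly to that of $\nu=\mathcal N(0,\frac{\pi^2}4I)$.

On $E_L=\{|x|,|x\circ\iota|,|\epsilon|\le L\}$, positions and velocities are bounded. For large $n$, the conditional density there is at most $2\nu$, and $\rho$ varies by at most a factor of $2$ along each step. Thus (6) holds with $N=8$. Let $L\to\infty$. ∎

**Lemma B.6 (Small mass).** *At a fixed level, for every $\kappa>0$ there are $\delta>0$ and a schedule of budget at most $\kappa$ that serves every exchange moving mass at most $\delta$.*

*Proof.* Let $E$ be the moved set. We use two steps of unit duration. Choose $r\le1$ with $r(2R+1)\le\sigma^2$.

*First step.* Let $X_1=x+\zeta$, with $\zeta$ uniform in the ball of radius $r/4$ centered at $-rx/(2|x|)$. For $m\in B_R$ and $s\in[0,1]$,

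$$|x+s\zeta-m|^2-|x-m|^2\le-sr|x|/2+\sigma^2.$$

Consequently,

$$\rho(x+s\zeta)\ge\tfrac12e^{sr|x|/(4\sigma^2)}\rho(x).\tag{7}$$

So (6) holds with $\nu_1$ uniform on $B_r$ and $N=4^{D+1}$.

Let $f$ be the density of $X_1$ under $\mu|_E$. The mass bound and (7) give

$$f\le\frac{4^D\delta}{|B_r|},\qquad f(y)\le2\cdot4^De^{-r(|y|-1)/(4\sigma^2)}\rho(y).$$

On compact sets, $\rho$ has a positive lower bound independent of $\theta$. Hence $f/\rho\le n_\delta$ for functions $n_\delta$ independent of $\theta$ and $\iota$. These tend to zero locally uniformly as $\delta\to0$ and have a common exponentially decaying majorant.

*Second step.* Let $X_2$ be uniform on $B_1$ and shared by partners. If $y'$ lies on a segment from $y$ to a point of $B_1$, then $|y'-m|^2\le|y-m|^2+(R+1)^2$. Therefore $\rho(y')\ge c\rho(y)$, where $c=e^{-(R+1)^2/(2\sigma^2)}$. Put

$$\tilde n_\delta(\zeta)=\frac{2}{c|B_1|}\sup_{|y+\zeta|\le1}n_\delta(y).$$

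Dominated convergence gives $\int(1+|\zeta|^2)\tilde n_\delta\to0$. For small $\delta$, the measure $\nu_2=\tilde n_\delta\,d\zeta+(1-\int\tilde n_\delta)\delta_0$ is a probability law and satisfies (6).

The budget is at most $2NC_0\big[r+(\int|\zeta|^2\tilde n_\delta)^{1/2}\big]$. Choose first $r$ and then $\delta$ small. ∎

**Lemma B.7 (Nearby destinations).** *For $0<t\le\frac14$, there is a schedule of budget at most $C(D,R)\sigma_t$ with the following property. For any grid of cubes of side $\sigma_t$, it serves every exchange for which $\Phi(x)$ and $\Phi(x\circ\iota)$ almost surely lie in the same cube.*

*Proof.* Put $\kappa=2\sigma_t$. We first construct absolutely continuous paths with $Z_0=x$, $Z_1\circ\iota=Z_1$, and

$$\mathbb E\big[e^{|Z'_\alpha|/\kappa};\,Z_\alpha\in dw\big]\le\Lambda\rho(w)\,dw\quad\text{for a.e. }\alpha\in[0,1],\tag{8}$$

where $\Lambda=\Lambda(D,R)$. We then discretize them. The path has two legs. For each we prove (8) with $\sigma_t$ in place of $\kappa$, and we run them consecutively at double speed.

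*(i) First leg.* Let $\bar X_s$ be the base trajectory with $\bar X_t=x$, and let $\epsilon$ be a shared standard Gaussian. Set

$$s=t(1-\alpha^2),\qquad b=\alpha\sigma_t/2,\qquad Z_\alpha=\bar X_s+b\epsilon,\qquad\tau^2=\sigma_s^2+b^2.$$

Both instantiations satisfy $t\le\sigma_t\le1$, $|\dot\sigma|\le\pi$, $|\dot m|\le2R$, and $1-\alpha^2\le\sigma_s/\sigma_t\le1-\alpha^2/2$. Hence

$$1/9\le\tau^2/\sigma_t^2\le1-\alpha^2/2.$$

Fix $\alpha\in(0,1)$. In law, we may write $\bar X_s=m_s(z)+\sigma_s\epsilon'$, with $z\sim\theta$ and an independent standard Gaussian $\epsilon'$. By (1),

$$Z'_\alpha=\mathbb E[U\mid\bar X_s,\epsilon],\qquad U=-2t\alpha(\dot m_s+\dot\sigma_s\epsilon')+\sigma_t\epsilon/2.$$

Since $Z_\alpha$ is a function of $(\bar X_s,\epsilon)$, Jensen's inequality lets us replace $Z'_\alpha$ by $U$.

As in the Maurey–Pisier argument [22], rotate to the independent standard Gaussians

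$$g=(\sigma_s\epsilon'+b\epsilon)/\tau,\qquad g'=(\sigma_s\epsilon-b\epsilon')/\tau.$$

Then $Z_\alpha=m_s+\tau g$. Also $|\epsilon|\le\frac32\alpha|g|+|g'|$ and $|\epsilon'|\le|g|+|g'|$, so

$$|U|\le C_R\,\sigma_t(1+\alpha|g|+|g'|).$$

We have $|m_s-m_t|\le2R\sigma_t\alpha^2$. At $w=m_s+\tau g$, the ratio of the density of $\mathcal N(m_s,\tau^2I)$ to $\rho^z$ is therefore at most

$$3^D\exp\big(-\alpha^2|g|^2/4+2R\alpha^2|g|+2R^2\big).$$

Multiply by $e^{|U|/\sigma_t}$ and integrate out $g'$. The exponent is bounded by a concave quadratic in $\alpha|g|$, so the result is bounded by a constant. Averaging over $z$ gives the required estimate.

*(ii) Second leg.* Let $c$ be the center of the cube containing $\Phi(x)$. Move linearly from $\Phi(x)+\sigma_t\epsilon/2$ to $c+\sigma_t\epsilon/2$. Partners have the same final point, and the speed is at most $\sqrt D\sigma_t$.

The variable $\Phi(x)$ has the law of $m_0(z)$. Each intermediate law is thus a mixture, over $z\sim\theta$, of Gaussians $\mathcal N(m',\sigma_t^2I/4)$ with $|m'-m_t(z)|\le(2R+\sqrt D)\sigma_t$. Each such density is at most $C(D,R)\rho^z$. This completes (8).

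*(iii) Discretization.* Let $E_L$ be the set where both partners satisfy $|x|\le L$ and $\|Z'\|_{L^2}\le L$. These sets exhaust $\Omega$ by (8). Take $r=\kappa/n$ and shared independent points $U_0,\dots,U_n$ uniform on $B_1$. Use the successive positions

$$x,\quad Z_0+rU_0,\quad Z_{1/n}+rU_1,\quad\dots,\quad Z_1+rU_n,$$

with durations $1/(n+1)$.

Consider the step associated with $I=[(k-1)/n,k/n]$. Let $A_j\subset E_L$ be the event that the length of $Z|_I$ lies in $[jr,(j+1)r)$. On $A_j$, Jensen's inequality gives $n\int_Ie^{|Z'|/\kappa}\ge e^j$. If also $|Z_{(k-1)/n}-y|\le r$, then $Z|_I$ stays in $B(y,(j+2)r)$. By (8), the density at $y$ of the starting point of this step, restricted to $A_j$, is at most

$$\frac{\Lambda e^{-j}}{|B_r|}\int_{B(y,(j+2)r)}\rho\ \le\ 2\Lambda(j+2)^De^{-j}\rho(y).$$

The last inequality holds for large $n$, because only bounded $y$ and indices with $jr\le L/\sqrt n$ occur.

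Given everything except $U_k$, the velocity of the step is uniform on a ball of radius at least $\kappa$. On $A_j$ its norm is at most $2(j+3)\kappa$. The joint density of starting point and velocity is therefore at most

$$\frac{2\Lambda\rho(y)}{|B_\kappa|}\sum_{j:\,2(j+3)\kappa\ge|\zeta|}(j+2)^De^{-j}\ \le\ C_D\Lambda\rho(y)\nu(\zeta),$$

where $\nu$ is the probability density proportional to $e^{-|\zeta|/(4\kappa)}$. The initial step $x\to x+rU_0$ satisfies the same bound directly.

For large $n$, $\rho$ varies by at most a factor of $2$ along every step. Thus (6) holds with $N=\lceil4C_D\Lambda\rceil$. The schedule does not depend on $n$ or $L$, and its budget is at most $C(D,R)\kappa$. Let $L\to\infty$. ∎

*Proof of Proposition 3.6.* Let $\gamma$ be a self-coupling of $\rho$, and take a finite Borel partition $\{Q_i\}$ of $\mathbb R^D$. The weights $\gamma(Q_i\times Q_j)$ form a circulation, so they decompose into finitely many weighted cycles.

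Cut the sets $Q_i\times[0,1]$ into pieces accordingly, and identify the pieces of each cycle with one another by isomorphisms. Shifting each cycle defines an automorphism $T$ that sends mass exactly $\gamma(Q_i\times Q_j)$ from $Q_i$ to $Q_j$. As the partition becomes fine on larger and larger balls, the coupling of $T$ tends to $\gamma$. It suffices to serve all such $T$ with one schedule.

Every finite permutation is a product of two involutions that preserve its orbits, because a cyclic shift is a product of two reflections.

*Item 1.* The map $T$ is a product of two exchanges. At pure noise, apply Lemma B.5 twice. At a general level, take $\delta$ from Lemma B.6 with $\kappa=1$. Split each exchange into $\lceil1/\delta\rceil$ exchanges, each moving mass at most $\delta$.

*Item 2.* Take $t$ small enough that the budget in Lemma B.7 is at most $\kappa/4$. At this level, take $\delta$ from Lemma B.6 with budget $\kappa/4$. Set $\eta=\delta\sigma_t/\sqrt D$.

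A uniformly shifted grid of side $\sigma_t\le1$ separates $y$ and $y'$ with probability at most $\sqrt D\langle y-y'\rangle/\sigma_t$. For some shift, $\Phi(x)$ and $\Phi(x')$ therefore lie in different cubes with $\gamma$-probability at most $\delta$. Call the preimages of the cubes under $\Phi$ *cells*. There are finitely many, since $\Phi$ takes values in $B_R$. Choose $\{Q_i\}$ to refine the cells.

In each cycle, call a piece *bad* if $T$ sends it to another cell. The bad pieces have total mass at most $\delta$. On the remaining pieces of the cycle, $T$ is an injection that preserves cells. Extend it to a cell-preserving permutation $T_1$ of that cycle's pieces. Then $T_2=T_1^{-1}T$ moves only bad pieces.

Now $T_1$ is a product of two exchanges covered by Lemma B.7, and $T_2$ is a product of two covered by Lemma B.6. The total budget is at most $\kappa$. ∎

For Instantiation II, item 2 also holds near level $1$, by symmetry, with $\Phi^\theta$ the base map to level $1$.

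### B.3 Proofs of Theorems 3.1 and 3.3

In both theorems, item 3 implies item 2, and item 2 implies item 1 by Lemma 2.1. We prove that item 1 implies item 3.

**Inserting stirrings.** Consider stirrings at distinct levels, with no accumulation point in $J$ and with costs at most $\kappa_j>0$. Suppose $\kappa=\sum_j\kappa_j<\infty$. Pause the base flow for time $\kappa_j/(2\kappa)$ to run the $j$th stirring. Traverse each interval between these levels, of length $\Delta$, in time $\Delta/2$. Use a smooth time change that is flat at both ends and has slope at most $4$.

The result is a regular flow of Gaussian type. If $\mathcal E_0$ is the base energy, then

$$\mathcal E\le4\mathcal E_0+2\kappa^2.\tag{9}$$

Choose levels $t_n\downarrow0$, with $t_1<\frac14$, at which Proposition 3.6(2) holds with budget $2^{-n}$. Let $\eta_n$ be the corresponding tolerances, decreased so that $\eta_n\downarrow0$. In the two-sided case, they also apply at levels $1-t_n$.

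**One-sided case.** We arrange that, before stage $n\ge1$, the flow built so far satisfies

$$\mathbb E\langle X_0-G^\theta(X_1)\rangle<\eta_n\quad\text{for all }\theta\in\Theta.\tag{10}$$

Stage $0$ inserts a stirring at level $1$, and stage $n\geq1$ inserts one at level $t_n$. Each is run in the generative direction.

At stage $n$, let $X$ be the position on arrival at the relevant level. Since the preceding flow is invertible, $G^\theta(X_1)=L^\theta(X)$ for a Borel map $L^\theta$. Define

$$F(\theta,\gamma)=\int\langle\Phi^\theta(x')-L^\theta(x)\rangle\,d\gamma(x,x')-\eta_{n+1}.$$

The laws of $(X,\Phi^\theta(X))$ and $(X,L^\theta(X))$ are continuous in $\theta$, by Lemma 2.1, item 1 and (G). Two more applications of (G) show that $F$ is continuous on $\mathcal C$. It is affine in $\gamma$.

Both $L^\theta(X)$ and $\Phi^\theta(X)$ have law $\theta$. Given $X$, draw $X'$ from $\rho^\theta$ conditioned on $\Phi^\theta(X')=L^\theta(X)$. Then $\gamma=\operatorname{law}(X,X')$ is a self-coupling with $F(\theta,\gamma)=-\eta_{n+1}$.

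At stage $0$, this coupling is reached by Proposition 3.6(1). At stage $n\ge1$, it is reached by Proposition 3.6(2), because $\Phi^\theta(X)=X_0$ and (10) holds. By continuity, some program has $F<0$. Proposition 3.5 now gives one stirring that establishes (10) for $n+1$. Its cost is at most $16\pi C_0\sqrt D+1$ at stage $0$ and at most $2^{1-n}$ afterwards.

**Two-sided case.** For laws on $\mathbb R^D\times\mathbb R^D$, let $d_{a,b}$ be the optimal transport distance with cost

$$\langle y_0-y_0'\rangle/a+\langle y_1-y_1'\rangle/b.$$

It is weakly continuous and convex. We arrange that, before stage $n\ge1$,

$$d_{\eta_n,\eta_n}\big(\operatorname{law}(X_0,X_1),\Gamma(\theta)\big)<1\quad\text{for all }\theta\in\Theta.\tag{11}$$

For a new stirring on the target side, let $X$ be the position at its level, and write $X_1=L^\theta(X)$. We use functionals

$$F(\theta,\gamma)=d_{a,b}\big(\operatorname{law}(\Phi^\theta(X'),L^\theta(X)),\Gamma(\theta)\big)-1,\qquad(X,X')\sim\gamma.$$

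As above, they are continuous and convex in $\gamma$.

Stage $0$ uses level $\frac12$ and $a=b=\eta_1$. Draw $Y_0$ so that $(Y_0,X_1)\sim\Gamma(\theta)$. Then draw $X'$ from $\rho^\theta$ conditioned on $\Phi^\theta(X')=Y_0$. This gives $F=-1$, so Propositions 3.6(1) and 3.5 establish (11) for $n=1$ at cost $C(D,R)$.

At stage $n\ge1$, first use level $t_n$ with $(a,b)=(\eta_{n+1},\eta_n)$. Couple the current trajectory to $(Y_0,Y_1)\sim\Gamma(\theta)$ optimally for (11), and draw $X'$ conditioned on $\Phi^\theta(X')=Y_0$. Then

$$\mathbb E\langle\Phi^\theta(X)-\Phi^\theta(X')\rangle<\eta_n,\qquad F\le\mathbb E\langle X_1-Y_1\rangle/\eta_n-1<0.$$

Propositions 3.6(2) and 3.5 give a stirring after which $d_{\eta_{n+1},\eta_n}<1$ for all $\theta$.

Repeat the argument at level $1-t_n$ with the two ends exchanged, using an optimal coupling for this last distance. The required displacement of the source endpoint is less than $\eta_n$, and the remaining cost at the target endpoint is less than $1$. We obtain (11) for $n+1$. Each of the two stirrings costs at most $2^{1-n}$.

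**Passing to the limit.** Insert all the stirrings. Formula (9) gives the claimed energy bounds.

Up to a time change, the final flow and the flow after stage $n$ have the same trajectories through all stirrings of stages at most $n$. In either flow, the remaining distance to an endpoint has $L^2$ norm at most

$$\sqrt{t_n\mathcal E_0}+\sum_{j>n}2^{1-j},$$

which tends to zero. The endpoints of the finite-stage flows therefore converge in $L^2$ to those of the final flow. Letting $n\to\infty$ in (10) and (11) gives $X_0=G^\theta(X_1)$ almost surely and $\operatorname{law}(X_0,X_1)=\Gamma(\theta)$, respectively. ∎

### B.4 Proofs of Corollaries 3.2 and 3.4

For an absolutely continuous source, the quadratic optimal plan is unique and is induced by the Brenier map. Weak limits of optimal plans with uniformly bounded costs are optimal [23, Theorem 5.20]. The optimal plan is therefore continuous on the compact class $\mathcal P(B_R)$ when the source is $\mathcal N(0,I)$. It is also continuous on the compact class

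$$\{\pi_0\otimes\pi_1:\ \pi_0,\pi_1\in\mathcal P(B_R),\ \pi_1\le M\,\mathrm{Leb}\}.$$

For a continuous cost on a compact space and fixed regularization, the entropic optimal plan is unique and weakly continuous in its marginals [24]. Theorems 3.1 and 3.3 now give the three flows. The bound in Corollary 3.2 follows from Lemma 2.1. ∎

## C Additional material for Section 4

### C.1 Proof of Proposition 4.1

Suppose straight OT is realized for all three targets. Consider the one-form

$$\omega=x^{(1)}(x^{(2)})^2\,dx^{(1)}$$

and a cutoff $\chi\in C_c(\mathbb R^D)$. Because $\ell$ has finite expected length, the identity defining it extends to bounded continuous fields. Hence $\mathbb E\int_\ell\chi\omega$ is linear in $\mathbf E^\pi$, and its value for the mixture is the average of its values for the two point masses.

The projected curve stays on a line, so this integral equals the integral over the segment between its endpoints. Let $A\sim\mathcal N(0,I)$ be the source endpoint and $Be_1$ the target endpoint. Letting $\chi\uparrow1$, dominated convergence shows that the same averaging identity holds for

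$$\mathbb E\int_{[A,\,Be_1]}\omega=\mathbb E\Big[A_2^2\Big(\frac{B^2}{12}-\frac{A_1^2}{4}+\frac{A_1B}{6}\Big)\Big].$$

For either point mass, $B=\pm1$ and the value is $-\frac16$. For the mixture, the optimal map has $B=\operatorname{sign}A_1$, and the value is $-\frac16+\frac16\sqrt{2/\pi}$. This is a contradiction. ∎
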